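\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathtt{x}}
\newcommand{\y}{\mathtt{y}}
\newcommand{\yb}{\bar{\mathtt{y}}}
\newcommand{\q}{\mathtt{q}}
\newcommand{\ch}{\mathtt{c}}
\newcommand{\xbp}{\mathtt{x}_{\mathrm{BP}}}
\newcommand{\dw}{\mathrm{d}_w}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}

\begin{document}
\title{Splitting of the Decoding Wave for High-Rate Regular Spatially Coupled Codes on BMS Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study belief propagation decoding of spatially coupled $(\ell,r)$-regular Low-Density Parity-Check codes on Binary Memoryless Symmetric channels. Between the uncoupled and coupled thresholds, the decoding profile is expected to become a single wave with one velocity. We prove that this can fail for every $\ell\ge3$. Given $K$, for all sufficiently large $r$ there is a channel on which, for large coupling windows and in the continuum limit, decoding succeeds but the profile breaks into at least $K$ fronts with different velocities. For two fronts, a channel with errors and erasures suffices. We then determine all the velocities in a high-rate limit in which $\ell\to\infty$, the noisy channel outputs have finitely many log-likelihood magnitudes, each of order $\ell$, and the mean number of errors per check stays fixed. The velocities solve finitely many explicit equations. For the binary symmetric channel there is just one, and it is elementary.
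\end{abstract}

\section{Introduction}
Spatially coupled Low-Density Parity-Check (LDPC) codes can be decoded by Belief Propagation (BP) up to the potential threshold of the underlying ensemble, on all Binary Memoryless Symmetric (BMS) channels \cite{KRUUniv}, \cite{kumar}. Above the BP threshold of the uncoupled ensemble, decoding starts at the boundary of the chain and works its way inward. The velocity of this process determines the number of iterations, and the pace at which a windowed decoder can advance.

The accepted description of the process is that of a {\it soliton}. After a transient, the profile produced by Density Evolution (DE) should take a fixed shape that joins perfect knowledge to the BP fixed point, and this shape should travel at a constant velocity. El-Khatib and Macris \cite{EM}, \cite{EMlong} take this as an ansatz on general BMS channels. They derive from it, non-rigorously, a formula for the velocity: the energy gap of the BP fixed point divided by an integral over the unknown shape. They restrict the ansatz to ensembles with one nontrivial stable fixed point, and \cite[Sec.~III-B]{EMlong} counts the regular ensembles among these.

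On the Binary Erasure Channel (BEC), traveling waves are constructed in \cite{KRU12}, and their velocity is bounded in \cite{KRU12} and \cite{aref}. In \cite{aref} two fronts with different velocities are also observed numerically, for a highly {\it irregular} ensemble on the BEC. Such stacks of fronts are classical for reaction-diffusion equations with several stable states \cite{fife}. Several stable states do not by themselves force a wave to split, because a faster front at the rear catches up with the one ahead. One has to control the velocities.

In this work we show that the soliton picture fails for {\it regular} ensembles on general BMS channels. For every variable-node degree $\ell\ge3$, every $K$, and every sufficiently large check-node degree $r$, we construct a channel with at most $2K-1$ outputs on which decoding succeeds and the profile splits into at least $K$ fronts (Theorem~\ref{thm:split}). This holds for all large windows and in the continuum limit. The velocity of the last front, which is the one that completes decoding, can be arbitrarily small while the energy gap of the BP fixed point stays bounded away from zero.

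Our second result gives the law that replaces the soliton, in a high-rate limit (Theorem~\ref{thm:formula}). We let $\ell\to\infty$, with finitely many log-likelihood magnitudes of order $\ell$ and a fixed mean number of errors per check; this makes $r$ exponential in $\ell$. The limiting velocities, including those of fronts that merge, are then the unique solution of a finite system of explicit equations. No wave is assumed to exist, and no equation for a family of densities has to be solved. For the Binary Symmetric Channel (BSC) this gives, to our knowledge, the first proven formula for the limiting velocity of coupled LDPC codes on a channel other than the BEC.

Both results need high rates. They do not decide what happens for the $(3,6)$ ensemble, and they do not contradict the ansatz for those pairs of ensemble and channel that have only one nontrivial stable fixed point.

The proof of Theorem~\ref{thm:split} rests on two velocity bounds for general BMS channels, obtained from the potential functional of \cite{kumar}. The lower bound extends a scalar bound of \cite{KRU12} and uses the shift argument of \cite{yedla}, \cite{kumar}. The upper bound measures dissipated energy, as is done for the BEC in \cite{aref}. We combine them with Gallager's observation \cite{gallager} that a parity check which is rarely violated carries little information. High-rate scalings of DE are studied in \cite{zhang}, and the threshold behavior of variable nodes that underlies Theorem~\ref{thm:formula} resembles the large-section limit of sparse superposition codes \cite{rush}.

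Section~\ref{sec:setup} sets up the potential and the coupled dynamics. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:appl} treats the BSC, compares it with the BEC, and constructs profiles of prescribed shape.

\section{Potential formulation and coupled dynamics}\label{sec:setup}
\subsection{Preliminaries}
The facts recalled before Lemma~\ref{lem:fourier} are standard; see \cite[Ch.~4]{MCT} and \cite[Sec.~II]{kumar}.

Let $\mathcal X$ be the compact convex set of symmetric probability measures of a log-likelihood variable $\alpha\in\bar{\mathbb R}$. We write $\x'\succeq\x$ when $\x'$ is degraded with respect to $\x$, so that $\Delta_0\succeq\x\succeq\Delta_\infty$. The variable-node and check-node convolutions $\varoast$ and $\boxast$ are bilinear, continuous and order preserving. The measure of the BSC($p$) is $\mathtt b_p$, and $h_2$ is the binary entropy function.

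The linear functionals $e_i(\x)=\int\dd\x(\alpha)\,(1-\tanh^{2i}(\alpha/2))$, $i\ge1$, are continuous, increase under degradation and determine $\x$. Each $1-e_i$ is multiplicative under $\boxast$. The entropy is $H=\sum_i\gamma_ie_i$ with $\gamma_i=1/(2i(2i-1)\ln2)$. Note that $\sum_i\gamma_i=1$ and $\gamma_1>1/2$. The duality rule for the entropy gives
\begin{align}\label{eq:pair}
\ip{\x}{\y}:=H(\x\varoast\y)=\sum_i\gamma_i\,e_i(\x)e_i(\y).
\end{align}
We extend this pairing bilinearly. Then $\ip{\x'-\x}{\y'-\y}\ge0$ whenever $\x'\succeq\x$ and $\y'\succeq\y$.

We also use the error probability $P_e$ and the Bhattacharyya functional $B(\x)=\int\dd\x(\alpha)\,e^{-\alpha/2}$. Both are linear and increase under degradation. The functional $1-2P_e$ is multiplicative under $\boxast$, and $\x\preceq\mathtt b_{P_e(\x)}$. The functional $B$ is multiplicative under $\varoast$ and subadditive under $\boxast$, and $e_1\le B\le\sqrt{e_1}$.

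\begin{lemma}\label{lem:fourier}
For $\mathtt d,\y\in\mathcal X$ we have $H(\mathtt d\varoast\y\varoast\y)\le B(\mathtt d)\ip{\y}{\y}$.
\end{lemma}
\begin{IEEEproof}
Set $\hat\x(\omega)=\int_{\mathbb R}\dd\x(\alpha)\,e^{-\alpha/2+\mathrm i\omega\alpha}$. By symmetry $\hat\x$ is real and even. It is multiplicative under $\varoast$, and $|\hat\x|\le B(\x)$. The Fourier transform of $e^{\alpha/2}\ln(1+e^{-\alpha})$ is $\pi/((\frac12+\mathrm i\omega)\cosh\pi\omega)$, so inversion gives
$$H(\x)=\frac1{\ln2}\int_{\mathbb R}\dd\omega\,\frac{\hat\x(\omega)}{(1+4\omega^2)\cosh\pi\omega}.$$
The claim follows from $\hat{\mathtt d}\,\hat\y^2\le B(\mathtt d)\,\hat\y^2$.
\end{IEEEproof}

\subsection{Single system}
Consider the $(\ell,r)$-regular ensemble, $3\le\ell<r$, on a channel $\ch\in\mathcal X$. Define
$$Y(\x)=\x^{\boxast(r-1)},\qquad V(\y)=\ch\varoast\y^{\varoast(\ell-1)}.$$
One DE iteration is the map $\mathcal T=V\circ Y$. Started from $\Delta_0$, the iterates decrease to the largest fixed point $\xbp$. With
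$$Q(\x)=H(\x)-\tfrac1rH(\x^{\boxast r}),\qquad P(\y)=\tfrac1\ell H(\ch\varoast\y^{\varoast\ell}),$$
the potential functional of \cite{kumar}, \cite{EM} reads
\begin{align}
W(\x;\ch)=\ip{\x}{Y(\x)}-Q(\x)-P(Y(\x)).
\end{align}
We have $W(\Delta_\infty;\ch)=0$ and $W(\Delta_0;\ch)=1/r-H(\ch)/\ell$. The {\it energy gap} of \cite{EM} is $\Delta E=W(\xbp;\ch)$.

We say that $\ch$ lies {\it between the thresholds} if $\xbp\ne\Delta_\infty$ and $W(\x;\ch)>0$ for all $\x\ne\Delta_\infty$. On such a channel the uncoupled decoder fails, while the coupled decoder with a large window succeeds \cite{kumar}. For even $r$ the channel is therefore not above the maximum a-posteriori threshold, which coupling leaves unchanged \cite{giurgiu}.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{itemize}
\item[(a)] If $\y=Y(\x)$ and $\y'=Y(\x')$, then $Q(\x')-Q(\x)-\ip{\y}{\x'-\x}\ge\frac1{2r}\ip{\y'-\y}{\y'-\y}$.
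\item[(b)] If $\y'\succeq\y$ or $\y'\preceq\y$, then $P(\y')-P(\y)\ge\ip{V(\y)}{\y'-\y}$.
\item[(c)] If $\y_u$ is nondecreasing in $u$ and $U$ is a real random variable, then $P(\mathbb E\,\y_U)\le\mathbb E\,P(\y_U)$.
\item[(d)] If $\ch'\succeq\ch$, then $0\le W(\x;\ch)-W(\x;\ch')\le(H(\ch')-H(\ch))/\ell$.
\item[(e)] $W(\ch;\ch)\le H(\ch^{\boxast r})/r-H(\ch)/\ell$.
\item[(f)] Every local minimizer of $W(\cdot;\ch)$ is a fixed point of $\mathcal T$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) We have $Q(\x)=\sum_i\gamma_i\psi(e_i(\x))$ with $\psi(e)=e-(1-(1-e)^r)/r$. Moreover $\psi'(e_i(\x))=e_i(\y)$ and $0\le\psi''\le r$. Apply to each coordinate the inequality
$$\int_e^{e'}\dd s\,(\psi'(s)-\psi'(e))\ge\frac1r\int_e^{e'}\dd s\,(\psi'(s)-\psi'(e))\psi''(s)=\frac{(\psi'(e')-\psi'(e))^2}{2r}.$$

(b) Along $\y_s=\y+s(\y'-\y)$, the first derivative of $P$ at $s=0$ is $\ip{V(\y)}{\y'-\y}$. The second derivative is $(\ell-1)\ip{\ch\varoast\y_s^{\varoast(\ell-2)}\varoast(\y'-\y)}{\y'-\y}\ge0$.

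(c) Let $\yb=\mathbb E\,\y_U$ and $\mathtt d_u=\ch\varoast\y_u^{\varoast j}\varoast\yb^{\varoast(\ell-1-j)}$. Both $e_i(\mathtt d_u)$ and $e_i(\y_u)$ are nondecreasing in $u$. Chebyshev's association inequality gives $\mathbb E\ip{\mathtt d_U}{\yb}\le\mathbb E\ip{\mathtt d_U}{\y_U}$. Chain these inequalities for $j=0,\dots,\ell-1$.

(d) The difference equals $\ip{\ch'-\ch}{Y(\x)^{\varoast\ell}}/\ell$. Use \eqref{eq:pair}.

(e) With $\y=Y(\ch)$,
$$H(\ch)-\ell P(\y)=\sum_{j=0}^{\ell-1}\ip{\ch\varoast\y^{\varoast j}}{\Delta_0-\y}\le\ell\,(H(\ch)-\ip{\ch}{\y}).$$
Substitute this in the definition of $W$.

(f) Suppose $\mathcal T\x\ne\x$, and let $\x_s=\x+s(\mathcal T\x-\x)$. Then
$$\frac{\dd}{\dd s}W(\x_s;\ch)=\sum_i\gamma_i\,\psi''(e_i(\x_s))\,e_i(\x_s-\mathcal T\x_s)\,e_i(\mathcal T\x-\x).$$
If $\x\ne\Delta_0$, this is negative at $s=0$. If $\x=\Delta_0$, it is negative for $0<s<1$, because $\mathcal T\x_s\preceq\ch=\mathcal T\x$. In both cases $\x$ is not a local minimizer.
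\end{IEEEproof}

We measure the quality of $\x$ by its {\it level}
$$m(\x)=e_1(Y(\x)),$$
the mean square error of a check-node message. It is continuous, increases under degradation, and vanishes only at $\Delta_\infty$. The next lemma provides a potential barrier around $\Delta_\infty$, with constants that are uniform in $r$.

\begin{lemma}\label{lem:barrier}
Let $N\ge\max(1,rB(\ch))$ and $\theta=1/(2N^3)$. If $m(\x)\le\theta$, then $rW(\x;\ch)\ge m(\x)^2/8$.
\end{lemma}
\begin{IEEEproof}
Let $\y=Y(\x)$. Lemma~\ref{lem:basic}(a) with $\x'=\Delta_\infty$ gives $r(\ip{\x}{\y}-Q(\x))\ge\ip{\y}{\y}/2$. By Lemma~\ref{lem:fourier},
$$rP(\y)\le\frac N\ell B(\y)^{\ell-2}\ip{\y}{\y}\le\frac{N\sqrt\theta}3\ip{\y}{\y}\le\frac14\ip{\y}{\y}.$$
Finally, $\ip{\y}{\y}\ge m(\x)^2/2$.
\end{IEEEproof}

\subsection{Spatially coupled system}
We use the one-sided chain of \cite{EM}, of infinite length, and measure distances in units of the window size $w$. For finite $w$ the positions are $z\in w^{-1}\mathbb Z$, and the measure $\dw z$ gives mass $1/w$ to each of them. In the continuum limit $w=\infty$ the positions are real and $\dw z$ is Lebesgue measure. An integral from $a$ to $b$ is taken over $[a,b)$. The coupled DE equations are
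\begin{align}\label{eq:DE}
\begin{aligned}
\y(z,t)&=Y(\x(z,t)),& \yb(z,t)&=\int_0^1\dw s\,\y(z+s,t),\\
\q(z,t+1)&=\begin{cases}V(\yb(z,t)),&z\ge0,\\ \Delta_\infty,&z<0,\end{cases}&\qquad \x(z,t+1)&=\int_0^1\dw u\,\q(z-u,t+1).
\end{aligned}
\end{align}
Initially $\x(z,0)=\Delta_0$ for $z\ge0$ and $\x(z,0)=\Delta_\infty$ for $z<0$.

By induction, all four profiles are nondecreasing in $z$, nonincreasing in $t$, and monotone in the channel and in the initial condition. Also $\x(z,t)=\mathcal T^t\Delta_0\succeq\xbp$ for $z\ge t$. The quantity $\beta(z,t)=B(\y(z,t))$ satisfies
\begin{align}\label{eq:bhat}
\beta(z,t+1)\le(r-1)B(\ch)\,\beta(z+1,t)^{\ell-1}.
\end{align}

\subsection{Fronts and velocities}
For a level $0<\theta\le m(\xbp)$, define the position of the corresponding {\it front} and its lower and upper velocities by
$$Z_\theta(t)=\inf\{z:m(\x(z,t))\ge\theta\},\qquad \vl(\theta)=\liminf_{t\to\infty}\frac{Z_\theta(t)}t,\qquad \vu(\theta)=\limsup_{t\to\infty}\frac{Z_\theta(t)}t.$$
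We have $0\le Z_\theta(t)\le t$. The soliton ansatz says that $\x(z,t)$ approaches $\mathtt X(z-vt)$, where $\mathtt X(-\infty)=\Delta_\infty$ and $\mathtt X(+\infty)=\xbp$. It implies $\vl(\theta)=\vu(\theta)=v$ for all $0<\theta<m(\xbp)$.

\section{Main Results}\label{sec:main}
\subsection{Splitting of the Wave}
\begin{theorem}\label{thm:split}
Let $\ell\ge3$, $K\ge2$ and $0<\kappa<1$. There is an $r_0$ such that for every $r\ge r_0$ one can find a BMS channel between the thresholds with at most $2K-1$ outputs, levels $m(\xbp)>\theta_1>\dots>\theta_K>0$, and a finite $w_0$, with the following properties. For all $w_0\le w\le\infty$,
$$\vl(\theta_K)>0\qquad\text{and}\qquad\vu(\theta_{k+1})\le\kappa\,\vl(\theta_k),\quad 1\le k<K.$$
Decoding succeeds, in the sense that $\sup_{z\le ut}H(\x(z,t))\to0$ for every $u<\vl(\theta_K)$. For $K=2$ the channel is an errors-and-erasures channel $\epsilon\Delta_0+(1-\epsilon)\mathtt b_p$.
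\end{theorem}

The distances between the $K$ fronts thus grow linearly in time, and the profile does not approach a soliton.

\subsection{Velocity Formula}
Fix $K\ge1$, {\it error loads} $\nu_1,\dots,\nu_K>0$, and {\it reliabilities} $0<\sigma_1<\dots<\sigma_K$. Let $\ell\to\infty$ and consider channels
\begin{align}\label{eq:channel}
\ch=\sum_{k=1}^K\frac{\nu_k}{r-1}\big(\Delta_{-A_k}+e^{A_k}\Delta_{A_k}\big)+\pi_\infty\Delta_\infty,\qquad \frac{A_k}\ell\to\sigma_k.
\end{align}
Here $\Delta_A$ is the Dirac mass at $A$, and $r=r(\ell)$ is any sequence for which the remaining mass $\pi_\infty$ is nonnegative. Among $r-1$ received symbols, on average $\nu_k$ are wrong and have log-likelihood magnitude $A_k$. We write $a_k=\nu_{k+1}+\dots+\nu_K$ for the load that remains once the first $k$ classes are corrected, so $a_K=0$.

Define
\begin{align}
\Phi(a)=\ln2\cdot h_2\Big(\frac{1-e^{-2a}}2\Big),\qquad D(a)=\Phi'(a)=2e^{-2a}\tanh^{-1}(e^{-2a}).
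\end{align}
The function $D$ is strictly decreasing, and $D(0)=\infty$. It is the mean log-likelihood of a BSC with $1-2p=e^{-2a}$. In the limit, the role of the two thresholds is played by the conditions
\begin{align}\label{eq:cond}
\sigma_1>D(a_0),\qquad\sum_{j>k}\nu_j\sigma_j<\Phi(a_k)\quad\text{for }0\le k<K.
\end{align}

Let $\chi(u)=\min(1,\max(0,u))$. For $\xi\in\mathbb R^K$ put
$$\Lambda_\xi(z)=\sum_j\nu_j\,\chi(z-\xi_j),\qquad S_\xi(z)=\int_0^1\dd s\,D(\Lambda_\xi(z+s)).$$
A {\it front system} consists of positions $\xi_1\ge\dots\ge\xi_K$ and velocities $1>v_1\ge\dots\ge v_K>0$ such that $\xi_k-\xi_{k+1}\ge2$ whenever $v_k>v_{k+1}$, and
\begin{align}\label{eq:system}
S_\xi(\xi_k+v_k)=\sigma_k,\qquad k=1,\dots,K.
\end{align}

\begin{theorem}\label{thm:formula}
Assume \eqref{eq:cond}. Then a front system exists, and its velocities are unique. Set $v_0=+\infty$ and $v_{K+1}=-\infty$. For every $\varepsilon>0$ there are $\ell_0$ and a finite $w_0$ such that, on the channels \eqref{eq:channel} with $\ell\ge\ell_0$, for $w_0\le w\le\infty$ and all large $t$,
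\begin{align}\label{eq:plateau}
\big|(r-1)P_e(\x(z,t))-a_k\big|\le\varepsilon\qquad\text{if }\ v_{k+1}+\varepsilon\le\frac zt\le v_k-\varepsilon,\quad 0\le k\le K.
\end{align}
Moreover $\sup_{z\le(v_K-\varepsilon)t}H(\x(z,t))\to0$ as $t\to\infty$.
\end{theorem}

For a front at distance at least $2$ from its neighbors, the integral in \eqref{eq:system} can be computed, and the equation becomes
\begin{align}\label{eq:closed}
\Phi(a_{k-1})-\Phi(a_k+\nu_kv_k)+\nu_kv_k\,D(a_{k-1})=\nu_k\sigma_k.
\end{align}
The left side is strictly decreasing in $v_k\in[0,1]$. If these $K$ separate equations have solutions $1>v_1\ge\dots\ge v_K>0$, then these are the velocities, as one sees by taking $\xi_k=-2k$. Otherwise some fronts travel together, and \eqref{eq:system} gives their common velocity.

\subsection{Two Bounds on the Velocity}
The following bounds hold for all $3\le\ell<r$, all $w\le\infty$, and every BMS channel with $\xbp\neq\Delta_\infty$.

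\begin{proposition}\label{prop:lower}
Let $0<\theta\le m(\xbp)$ and $g=\min\{W(\x;\ch):m(\x)\ge\theta\}$. Then $\vl(\theta)\ge g/H(\ch)-1/w$.
\end{proposition}
\begin{IEEEproof}
Fix $t\ge1$, drop it from the notation, and write $\q^+(z)=\q(z,t+1)$. We claim that at every position $Z$,
\begin{align}\label{eq:shift}
W(\x(Z);\ch)\le\frac{H(\ch)}w+\int_{z\le Z}\dw z\,H(\q(z)-\q^+(z))+P(\y(Z+1))-P(\y(Z)).
\end{align}
Let $w$ be finite and $h=1/w$. Then
$$\x(z)-\x(z-h)=h\,(\q(z)-\q(z-1)),\qquad\yb(z+h)-\yb(z)=h\,(\y(z+1)-\y(z)).$$
Summing Lemma~\ref{lem:basic}(a) over $z\le Z$ gives
\begin{align}
Q(\x(Z))&\ge\int_{z\le Z}\dw z\,\ip{\y(z-h)}{\q(z)-\q(z-1)}\nonumber\\
&\ge\int_{z\le Z}\dw z\,\ip{\y(z)}{\q(z)-\q(z-1)}-hH(\ch).\label{eq:Q}
\end{align}
The second step uses $e_i(\q(z))\le e_i(\ch)$, and the fact that the increments of $e_i(\y(z))$ are nonnegative and sum to at most $1$. In the same way, Lemma~\ref{lem:basic}(b) and $V(\yb(z))\succeq\q^+(z)$ give
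\begin{align}
P(\y(Z+1))\ge P(\yb(Z+h))&\ge\int_{z\le Z}\dw z\,\ip{\q^+(z)}{\y(z+1)-\y(z)}\nonumber\\
&\ge\int_{z\le Z}\dw z\,\Big\{\ip{\q(z)}{\y(z+1)-\y(z)}-H(\q(z)-\q^+(z))\Big\}.\label{eq:P}
\end{align}
For $w=\infty$, the profiles $\x$ and $\yb$ are continuous and piecewise $C^1$ in total variation, with derivatives $\q(z)-\q(z-1)$ and $\y(z+1)-\y(z)$. The chain rule then gives \eqref{eq:Q} and \eqref{eq:P} with $h=0$.

When \eqref{eq:Q} and \eqref{eq:P} are added, the pairings telescope to
$$\int_{Z-1<z\le Z}\dw z\,\ip{\q(z)}{\y(z+1)}\ge\ip{\x(Z)}{\y(Z)}.$$
This proves \eqref{eq:shift}.

Now fix integers $T,M\ge1$ and a position $Z\in(Z_\theta(T),Z_\theta(T)+1]$. For $1\le t\le T$ and $0\le j<M$ we have $W(\x(Z+j,t);\ch)\ge g$. Apply \eqref{eq:shift} at $Z+j$, average over $j$, and sum over $t$. The terms in $P$ telescope in $j$ and the integrals telescope in $t$, so
$$Tg\le\frac{TH(\ch)}w+H(\ch)(Z+M)+\frac TM.$$
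Divide by $T$, let $T\to\infty$, and then let $M\to\infty$.
\end{IEEEproof}

\begin{proposition}\label{prop:upper}
Let $N$ and $\theta$ be as in Lemma~\ref{lem:barrier}. Suppose that $W(\cdot;\ch)\ge0$ and that $\x^*$ is a fixed point with $m(\x^*)\ge\theta$. Then $\vu(\theta)\le9\sqrt{rW(\x^*;\ch)}/\theta$.
\end{proposition}
\begin{IEEEproof}
Replace $\Delta_0$ by $\x^*$ in the initial condition. This can only increase $Z_\theta(t)$, so it suffices to treat the new profile. It is still monotone in $z$ and $t$, it satisfies \eqref{eq:bhat}, and it equals $\x^*$ for $z\ge t$. Fix an integer $T$, and for $0\le t\le T$ let
$$\mathcal W(t)=\int_0^T\dw z\,\Big\{\ip{\x(z,t)}{\y(z,t)}-Q(\x(z,t))-P(\yb(z,t))\Big\}.$$
Then $\mathcal W(0)=TW(\x^*;\ch)$. Lemma~\ref{lem:basic}(c) and $0\le P\le1$ give $\int_0^TP(\yb)\le\int_0^TP(\y)+1$. Since $W\ge0$, it follows that $\mathcal W(T)\ge-1$.

Let $t<T$, and let a superscript $+$ denote time $t+1$. The difference $\y^+-\y$ vanishes outside $[0,T)$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:DE},
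$$\int_0^T\dw z\,\{P(\yb^+)-P(\yb)\}\ge\int\dw z\,\ip{\q^+}{\yb^+-\yb}=\int_0^T\dw z\,\ip{\x^+}{\y^+-\y}.$$
Hence $\mathcal W(t)-\mathcal W(t+1)\ge\int_0^T\dw z\,\{Q(\x^+)-Q(\x)-\ip{\y}{\x^+-\x}\}$. Write $m(z,t)=m(\x(z,t))$. Using Lemma~\ref{lem:basic}(a) and summing over $t$, we obtain
\begin{align}\label{eq:diss}
\sum_{t=0}^{T-1}\int_0^T\dw z\,\big(m(z,t)-m(z,t+1)\big)^2\le4r\big(TW(\x^*;\ch)+1\big).
\end{align}

It remains to show that a fast front makes the left side large. By \eqref{eq:bhat} we have $\beta(z,t+1)\le N\beta(z+1,t)^2$. Since $m\le\beta\le\sqrt m$,
$$m(z+2,t)<\theta\quad\Longrightarrow\quad m(z,t+2)\le N^3\theta^2=\theta/2.$$
Let $J\ge1$ be any integer with $J+2\le Z_\theta(T-2)$; in particular $J\le T$. For $0\le z<J+2$, let $\tau(z)\in[1,T-2]$ be the first time at which $m(z,t)<\theta$. For $0\le z<J$, the level at $z$ drops by at least $\theta/2$ between the times $\tau(z)-1$ and $\tau(z+2)+2$. The number of steps is $d(z)=\tau(z+2)-\tau(z)+3$, and $\int_0^J\dw z\,d(z)\le2T+3J\le5T$. By two applications of the Cauchy--Schwarz inequality, the left side of \eqref{eq:diss} is at least
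$$\frac{\theta^2}4\int_0^J\frac{\dw z}{d(z)}\ge\frac{\theta^2J^2}{20T}.$$
Thus $(J/T)^2\le80r(W(\x^*;\ch)+1/T)/\theta^2$. Let $T\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:split}}
We start from an erasure channel and add classes of errors one at a time. Each class has so little entropy that the earlier fronts keep a definite velocity. It can nevertheless bring the potential near $\Delta_\infty$ down to zero. We stop just before it does, which creates a new and very slow front.

{\it Constants.} Put $g_0=1$ and $n_1=2\ell$. Once $n_1,\dots,n_k$ are chosen, set
$$N_k=n_1+\dots+n_k,\qquad\theta_k=\frac1{2N_k^3},\qquad g_k=\Big(\frac{\kappa\,\theta_k\,g_{k-1}}{40\ell}\Big)^2.$$
Note that $g_k<\theta_k^2/8$ and $g_k\le g_{k-1}/4$. We require the real number $n=n_{k+1}$ to satisfy
\begin{align}\label{eq:adm}
n>e^{\ell^2},\qquad n\,h_2(n^{-1-1/\ell})\le g_k,
\end{align}
which holds for all large $n$. Fix $n_2,\dots,n_{K-1}$ in this way; they do not depend on $r$. Choose $r_0$ such that every $n\ge r_0-N_{K-1}$ satisfies \eqref{eq:adm} with $k=K-1$, and let $r\ge r_0$.

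{\it Channels.} Starting from $\ch_0=\Delta_\infty$, we construct $\ch_1\preceq\dots\preceq\ch_K$ with
\begin{align}\label{eq:tuned}
\min\{rW(\x;\ch_k):m(\x)\ge\theta_k\}=g_k.
\end{align}
We look for $\ch_1$ on the path of channels BEC($\epsilon$), $0\le\epsilon\le2\ell/r$. For $k\ge2$ we look for $\ch_k$ on the path
$$\ch_{k-1}+\frac{n_k}r(\mathtt b_p-\Delta_\infty),\qquad0\le p\le n_k^{-1-1/\ell}.$$
At the last stage we use all the remaining mass at infinity, that is, $n_K=r\,\ch_{K-1}(\{\infty\})\ge r-N_{K-1}$. Every channel on the $k$-th path has $rB\le N_k$, so Lemma~\ref{lem:barrier} applies to it with $\theta_k$. By compactness, the minimum in \eqref{eq:tuned} varies continuously along the path. It suffices to show that it starts above $g_k$ and ends below $0$.

At the start of the first path $P=0$, and the minimum is at least $\theta_1^2/4>g_1$ by Lemma~\ref{lem:basic}(a). At the start of the $k$-th path, $k\ge2$, it is at least $\min(\theta_k^2/8,g_{k-1})>g_k$, by Lemma~\ref{lem:barrier} and \eqref{eq:tuned} for $\ch_{k-1}$.

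At the end of the first path $W(\Delta_0)=-1/r$. The channel at the end of the $k$-th path, $k\ge2$, is degraded with respect to $\ch'=\Delta_\infty+(n_k/r)(\mathtt b_p-\Delta_\infty)$, where $p=a^{\ell+1}$ and $a=n_kp=n_k^{-1/\ell}<e^{-\ell}$. The error probability of $\ch'^{\boxast r}$ is at most $a$. Lemma~\ref{lem:basic}(e) therefore gives
$$rW(\ch';\ch')\le h_2(a)-\frac{n_k}\ell h_2(p)\le a\log_2\frac ea-\frac{\ell+1}\ell\,a\log_2\frac1a<0.$$
By Lemma~\ref{lem:basic}(d), the potential at the end of the path takes a negative value. On every path, Lemma~\ref{lem:barrier} shows that a negative value can only occur at a level above $\theta_k$. Hence $\ch_k$ exists.

The channel of the theorem is $\ch=\ch_K$. It has an erasure output and $K-1$ pairs of other outputs.

{\it Upper bounds.} Let $\x_k^*$ attain the minimum in \eqref{eq:tuned}. Since $g_k<\theta_k^2/8$, Lemma~\ref{lem:barrier} forces $m(\x_k^*)>\theta_k$. So $\x_k^*$ is a local minimizer, and thus a fixed point for $\ch_k$. In particular the BP fixed point of $\ch$ has level at least $m(\x_1^*)>\theta_1$. Also $W(\cdot;\ch_k)\ge0$, so Proposition~\ref{prop:upper} applies to $\ch_k$. Degrading the channel can only slow a front down, and so on $\ch$
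\begin{align}\label{eq:up}
\vu(\theta_k)\le\frac{9\sqrt{g_k}}{\theta_k}\le\kappa\,\frac{g_{k-1}}{4\ell}.
\end{align}

{\it Lower bounds.} By Lemma~\ref{lem:basic}(d) and \eqref{eq:adm},
$$rW(\x;\ch_k)-rW(\x;\ch)\le\frac1\ell\sum_{j=k}^{K-1}g_j\le\frac{g_k}2.$$
Therefore $rW(\x;\ch)\ge g_k/2$ whenever $m(\x)\ge\theta_k$. Together with Lemma~\ref{lem:barrier} for $\theta_K$, this shows that $\ch$ lies between the thresholds. From $W(\Delta_0;\ch)>0$ we get $rH(\ch)<\ell$. For $w\ge w_0=4\ell/g_K$, Proposition~\ref{prop:lower} yields
\begin{align}\label{eq:low}
\vl(\theta_k)\ge\frac{g_k}{2\ell}-\frac1w\ge\frac{g_k}{4\ell}.
\end{align}
Inequalities \eqref{eq:up} and \eqref{eq:low} give the separation of the velocities.

Finally, if $z<Z_{\theta_K}(t)$ then $N_K\beta(z,t)\le2^{-1/2}$. By \eqref{eq:bhat}, $N_K\beta(z-j,t+j)\le2^{-2^{j-1}}$ for all $j\ge0$. This proves that decoding succeeds behind the last front. \hfill$\blacksquare$

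{\it Remark.} In this proof $g_K$ may be replaced by any smaller positive number, without changing $r_0$. Take $K=2$, $w=\infty$ and a fixed $r\ge r_0$. We obtain errors-and-erasures channels between the thresholds on which $\vu(\theta_2)$ is arbitrarily small, although $\Delta E\ge g_1/(2r)$. So even for a fixed regular ensemble, the energy gap of the BP fixed point does not control the decoding time.

\subsection{Proof of Theorem~\ref{thm:formula}}
We will use the following observation. Let $\xi$ be nonincreasing and $u,s\in[0,1]$. Then
\begin{align}\label{eq:gap}
\Lambda_\xi(\xi_k+u+s)\ \text{ depends on $\xi$ only through the numbers }\min(2,\xi_j-\xi_{j+1}).
\end{align}
For $0<u\le1$ this quantity is at least $\nu_ku$. Hence $S_\xi(\xi_k+u)$ is continuous in $(\xi,u)$ on this range. It is also strictly decreasing in $u$.

{\it Step 1: a front system exists.} We use a vanishing discount argument. The function $S_\xi(z)$ is nonincreasing in $z$ and nondecreasing in $\xi$. It is infinite for $z<\min_j\xi_j$, and equals $D(a_0)<\sigma_1$ for $z\ge\max_j\xi_j+1$. Therefore
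$$F_k(\xi)=\sup\{z:S_\xi(z)\ge\sigma_k\}$$
lies in $[\min_j\xi_j,\max_j\xi_j+1]$. It is nondecreasing in $\xi$ and nonincreasing in $k$. For $\lambda>0$, the map $F/(1+\lambda)$ is an order-preserving map of $[0,1/\lambda]^K$ into itself. By Tarski's theorem it has a fixed point $\xi^\lambda$. Its coordinates are nonincreasing, and $F_k(\xi^\lambda)=\xi^\lambda_k+\lambda\xi^\lambda_k$.

Let $\lambda\to0$ along a sequence on which $\lambda\xi^\lambda_k\to v_k\in[0,1]$ and the numbers $\min(2,\xi^\lambda_k-\xi^\lambda_{k+1})$ converge. Let $\xi$ have these limits as its gaps. The gap equals $2$ whenever $v_k>v_{k+1}$. By \eqref{eq:gap} and continuity,
\begin{align}\label{eq:two}
S_\xi(\xi_k+u)\ge\sigma_k\ \text{ for }0<u<v_k,\qquad S_\xi(\xi_k+u)\le\sigma_k\ \text{ for }v_k<u\le1.
\end{align}
Since $S_\xi(\xi_1+1)=D(a_0)<\sigma_1$, we have $v_1<1$.

Suppose that $v_j=0$ exactly for $j>k$, where $0\le k<K$. By \eqref{eq:two} and monotone convergence, $S_\xi(\xi_j)\le\sigma_j$ for $j>k$. On $[\xi_K,\xi_{k+1}+1]$ only these classes contribute to $\Lambda_\xi$, which rises there from $0$ to $a_k$. Thus
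$$\sum_{j>k}\nu_j\sigma_j\ge\sum_{j>k}\nu_jS_\xi(\xi_j)=\int_{\xi_K}^{\xi_{k+1}+1}\dd z\,D(\Lambda_\xi(z))\Lambda_\xi'(z)=\Phi(a_k),$$
contrary to \eqref{eq:cond}. So $v_K>0$, and \eqref{eq:two} implies \eqref{eq:system}.

{\it Step 2: one iteration.} We follow DE through the two linear functionals
$$a^+(\x)=(r-1)P_e(\x),\qquad a^-(\x)=(r-1)\,\x\big((-\infty,-\sqrt\ell\,]\big).$$
The first counts all errors and the second only the confident ones, so $a^-\le a^+$.

\begin{lemma}\label{lem:scalar}
Fix $\delta>0$. For all large $\ell$ the following holds. Let $s$ be a random index, let $\x_s\in\mathcal X$ and $b_s\in[\delta,1/\delta]$, and put $\q=V(\mathbb E\,Y(\x_s))$.
\begin{itemize}
\item[(i)] If $a^+(\x_s)\le b_s-\delta$ for all $s$ and $\mathbb E\,D(b_s)\ge\sigma_k+\delta$, then $a^+(\q)\le a_k+\delta$.
\item[(ii)] If $a^-(\x_s)\ge b_s+\delta$ for all $s$ and $\mathbb E\,D(b_s)\le\sigma_k-\delta$, then $a^-(\q)\ge a_{k-1}-\delta$.
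\end{itemize}
\end{lemma}
\begin{IEEEproof}
All the limits below are uniform in the law of $s$ and in the families $\x_s$ and $b_s$.

(i) We have $1-2P_e(Y(\x_s))=(1-2a^+(\x_s)/(r-1))^{r-1}\ge e^{-2b_s}$ for large $r$. We may therefore degrade $Y(\x_s)$ to the BSC with $1-2p=e^{-2b_s}$, which only increases $a^+(\q)$. The $\ell-1$ messages entering a variable node are then independent, are bounded in terms of $\delta$, and have mean $\mathbb E\,D(b_s)$. By Chebyshev's inequality, their sum $\Sigma$ exceeds $(\sigma_k+\delta/2)\ell$ with probability tending to $1$. By the symmetry of the law of $\Sigma$, the value of $a^+$ at the output is
$$\sum_j\nu_j\,\mathbb E\min(1,e^{A_j-\Sigma}).$$
The terms with $j\le k$ tend to $0$, and the others sum to at most $a_k$.

(ii) Given $s$, let $L_1,\dots,L_{r-1}$ be independent with law $\x_s$, and set $p_i=\mathbf 1\{|L_i|\ge\sqrt\ell\}/(1+e^{|L_i|})$. By symmetry $\sum_ip_i$ has mean $a^-(\x_s)$, and its variance is at most $e^{-\sqrt\ell}a^-(\x_s)$. So $\sum_ip_i\ge b_s$ except with probability $O_\delta(e^{-\sqrt\ell})$. The check-node output $L$ satisfies $|\tanh(L/2)|\le\exp(-2\sum_ip_i)$.

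Replace $L$ by $0$ whenever $|\tanh(L/2)|>e^{-2b_s}$. This affects one of the $\ell-1$ messages entering a variable node with probability $O_\delta(\ell e^{-\sqrt\ell})$. The modified messages are bounded in terms of $\delta$. Their mean is at most $\mathbb E\,D(b_s)$, because the conditional mean of $L$ given $|L|$ and $s$ is $|L|\tanh(|L|/2)$. Hence the sum $\Sigma$ of the original messages is at most $(\sigma_k-\delta/2)\ell$ with probability tending to $1$. It follows that
$$a^-(\q)\ge\sum_{j\ge k}\nu_j\Pr(\Sigma\le A_j-\sqrt\ell)\to a_{k-1}.$$
\end{IEEEproof}

{\it Step 3: all iterations.} Let $(\xi,v)$ be any front system. We may assume that $\varepsilon$ is so small that all the numbers $u_k^\pm=v_k\pm\varepsilon/2$ lie in $(0,1)$. Put $b_k^\pm(s)=\Lambda_\xi(\xi_k+u_k^\pm+s)$. These are continuous positive functions on $[0,1]$, and $S_\xi(\xi_k+u_k^-)>\sigma_k>S_\xi(\xi_k+u_k^+)$.

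We can therefore choose $\delta\le\varepsilon/2$ with $6\sqrt\delta\,e^{\sigma_K}\le1$, and then $w_0\ge a_0/\delta$, such that for all $k$ and all $w\ge w_0$,
\begin{align}\label{eq:margin}
\int_0^1\dw s\,D(b_k^-(s)+3\delta)\ge\sigma_k+\delta,\qquad\int_0^1\dw s\,D(b_k^+(s)-2\delta)\le\sigma_k-\delta,
\end{align}
with all arguments of $D$ in $[\delta,1/\delta]$. Take $\ell$ so large that Lemma~\ref{lem:scalar} applies and all $A_k\ge\sqrt\ell$.

Define slow and fast front positions by
$$\xi_k^-(t)=\xi_k-\xi_1+u_k^-(t-1),\qquad\xi_k^+(t)=\xi_k-\xi_K+u_k^+(t-1).$$
Both are nonincreasing in $k$, and only gaps of size at least $2$ change with $t$. By \eqref{eq:gap},
\begin{align}\label{eq:frozen}
\Lambda_{\xi^\pm(t)}\big(\xi_k^\pm(t+1)+s\big)=b_k^\pm(s),\qquad0\le s\le1.
\end{align}
We claim that for all $z$ and all $t\ge1$,
\begin{align}\label{eq:sand}
\sum_k\nu_k\mathbf 1\{z\ge\xi_k^+(t)\}-\delta\le a^-(\q(z,t))\le a^+(\q(z,t))\le\sum_k\nu_k\mathbf 1\{z\ge\xi_k^-(t)\}+\delta.
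\end{align}
For $z<0$ this always holds, because $\q=\Delta_\infty$ and $\xi_k^+(t)\ge0$. For $z\ge0$ and $t=1$ it holds because $\q=\ch$, $a^\pm(\ch)=a_0$ and $\xi_k^-(1)\le0$.

Assume \eqref{eq:sand} at time $t$. The $\dw u$-measure of $\{u\in[0,1):u\le d\}$ lies between $\chi(d)$ and $\chi(d)+1/w$. Averaging over the window gives
\begin{align}\label{eq:sandx}
\Lambda_{\xi^+(t)}(z)-\delta\le a^-(\x(z,t))\le a^+(\x(z,t))\le\Lambda_{\xi^-(t)}(z)+2\delta.
\end{align}
If $0\le z<\xi_k^-(t+1)$, then \eqref{eq:frozen} and \eqref{eq:sandx} give $a^+(\x(z+s,t))\le b_k^-(s)+2\delta$. By \eqref{eq:margin} and Lemma~\ref{lem:scalar}(i), $a^+(\q(z,t+1))\le a_k+\delta$. The largest such $k$ gives the upper bound in \eqref{eq:sand} at time $t+1$. If there is no such $k$, the bound follows from $\q\preceq\ch$.

If $z\ge\xi_k^+(t+1)$, then likewise $a^-(\x(z+s,t))\ge b_k^+(s)-\delta$. By \eqref{eq:margin} and Lemma~\ref{lem:scalar}(ii), $a^-(\q(z,t+1))\ge a_{k-1}-\delta$. The smallest such $k$ gives the lower bound, which is trivial if there is none. This proves \eqref{eq:sand}, and with it \eqref{eq:sandx}, for all $t\ge1$.

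For large $t$ and $z$ as in \eqref{eq:plateau}, both $\Lambda_{\xi^+(t)}(z)$ and $\Lambda_{\xi^-(t)}(z)$ equal $a_k$. So \eqref{eq:sandx} proves \eqref{eq:plateau}. Since \eqref{eq:plateau} holds for every front system and every $\varepsilon$, any two front systems have the same velocities.

It remains to show that decoding is completed. For $z\le\xi_K^-(t)$, \eqref{eq:sandx} gives $P_e(\y(z,t))\le2\delta$. Hence $\beta(z,t)\le3\sqrt\delta\le e^{-\sigma_K}/2$. For large $\ell$,
$$(r-1)B(\ch)=2\sum_k\nu_ke^{A_k/2}\le e^{\sigma_K(\ell-2)}.$$
By \eqref{eq:bhat}, $\beta(z-j,t+j)\le2^{-j}\beta(z,t)$ for all $j\ge0$. Since $\xi_K^-(t)$ moves at velocity $v_K-\varepsilon/2$, the last claim of the theorem follows. \hfill$\blacksquare$

\section{Applications}\label{sec:appl}
\subsection{Velocity on the BSC}
The BSC is the case $K=1$, $\pi_\infty=0$ of \eqref{eq:channel}. Theorem~\ref{thm:formula} and \eqref{eq:closed} give the following.

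\begin{corollary}\label{cor:bsc}
Let $\ell\to\infty$ with $(\ln r)/\ell\to\sigma$, and transmit over the BSC($p$) with $p=\nu/(r-1)$. If $D(\nu)<\sigma<\Phi(\nu)/\nu$, then as $\ell,w\to\infty$ the decoding velocity tends, in the sense of Theorem~\ref{thm:formula}, to the unique $v\in(0,1)$ with
\begin{align}\label{eq:bsc}
\Phi(\nu)-\Phi(\nu v)+\nu v\,\Phi'(\nu)=\nu\sigma.
\end{align}
\end{corollary}

Let $R=1-\ell/r$ be the design rate. In this limit $h_2(p)/(1-R)$ tends to $\eta=\nu\sigma/\ln2$, and the Shannon limit corresponds to $\eta=1$. The right side of \eqref{eq:bsc} is thus fixed by the channel and the rate, while the choice of degrees sets $\nu$. Within this regime, the design problem raised in \cite{aref} and \cite{EM}, to find the degrees that give the fastest wave, becomes a maximization of the solution of \eqref{eq:bsc} over the single parameter $\nu$.

\subsection{Comparison with the BEC}
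In the simulations of \cite{aref} for the $(3,6)$ ensemble, the wave is faster on the BEC than on the other channels tested at the same entropy. This ordering does not extend to all regular ensembles.

\begin{corollary}
In the setting of Corollary~\ref{cor:bsc}, replace the BSC by the BEC with the same entropy. Then, for every $w$, the decoded region advances at velocity $O((\ln\ell)/\ell)$, whereas on the BSC the velocity tends to $v>0$.
\end{corollary}
\begin{IEEEproof}
Let $\epsilon=h_2(p)$ and $u=2\ln(2\ell)/((r-1)\epsilon)$. Since $r\epsilon/\ell\to\eta>0$, we have $u=O((\ln\ell)/\ell)$, and $u\le1$ for large $\ell$. Suppose that $\q(z,t)$ has erasure probability at least $\epsilon/2$ for all $z\ge\zeta$, where $\zeta\ge0$. This holds at $t=1$ with $\zeta=0$. For $z\ge\zeta+u$, a check-node message is then unerased with probability at most $e^{-(r-1)\epsilon u/2}=1/(2\ell)$. So at these positions $\q(z,t+1)$ has erasure probability at least $\epsilon(1-1/(2\ell))^{\ell-1}\ge\epsilon/2$. The claim follows by induction.
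\end{IEEEproof}

\subsection{Profiles of Prescribed Shape}
On the scale $z/t$, a soliton looks like a single step. For regular ensembles of high rate on suitable channels, any continuous increasing shape on $[0,1]$ that starts at zero can be approximated instead.

\begin{corollary}
Let $f:[0,1]\to[0,\infty)$ be continuous and nondecreasing with $f(0)=0$, and let $\varepsilon>0$. There are a regular ensemble, a BMS channel with finitely many outputs, and a finite $w_0$ such that, for $w_0\le w\le\infty$, decoding succeeds and for all large $t$,
$$\sup_{z\ge0}\big|(r-1)P_e(\x(z,t))-f(\min(z/t,1))\big|\le\varepsilon.$$
\end{corollary}
\begin{IEEEproof}
Choose $1>v_1>\dots>v_K>0$ and $0<\nu_k\le\varepsilon/4$ such that $\sum_k\nu_k\mathbf 1\{u\ge v_k\}$ is within $\varepsilon/4$ of $f(u)$ on $[0,1]$. Define $\sigma_k$ by \eqref{eq:closed}. Comparing with the values at $v_k=1$ and $v_k=0$ gives
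$$D(a_{k-1})<\sigma_k<\frac{\Phi(a_{k-1})-\Phi(a_k)}{\nu_k}<D(a_k).$$
So the $\sigma_k$ increase and satisfy \eqref{eq:cond}, and the $v_k$ are the velocities of a front system. Apply Theorem~\ref{thm:formula} with $A_k=\ell\sigma_k$, and with a tolerance smaller than $\varepsilon/4$ and than all the numbers $(v_k-v_{k+1})/4$. The bound follows from \eqref{eq:plateau} on the plateaus, and from monotonicity in $z$ between them.
\end{IEEEproof}

\end{document}
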